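# A SHORT PROOF OF THE SADDLE POINT THEOREM OF DISJUNCTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Eremin proved that the problem of maximizing a linear function over a finite union of nonempty polyhedra in $\mathbf R^n_+$ is solvable if and only if its disjunctive Lagrangian has a saddle point. We derive this from linear programming duality and two direct evaluations of the Lagrangian, which also describe all its saddle points. His exact penalty theorem is reduced to one estimate. Two clauses of the original statements are false as printed, and we give counterexamples and prove corrected versions. The classical short proof of his representation theorem is included.

**Keywords:** Piecewise linear functions, disjunctive Lagrangian, saddle point, exact penalty function.

## 1. INTRODUCTION

A continuous piecewise linear function on $\mathbf R^n$ is a minimum of maxima of affine functions [3]. A constraint given by such a function therefore defines a union of polyhedra, and one arrives at the *disjunctive* problem

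$$P:\ \max\{(c,x)\mid x\in M\},\qquad M=\bigcup_{j=1}^m M_j,\quad M_j=\{x\ge0\mid A_jx\le b^j\}. \tag{1.1}$$

Eremin [1] attached to it the *disjunctive Lagrangian*

$$L(x,u)=(c,x)-\min_j\,(u_j,A_jx-b^j),\qquad x\ge0,\quad u=[u_1,\dots,u_m]\ge0. \tag{1.2}$$

We take as the main theorem of [1] its Theorem 6.1: if all $M_j$ are nonempty, then $P$ is solvable exactly when $L$ has a saddle point. Its proof there rests on four lemmas, which establish feasibility, complementary slackness and the two saddle inequalities in turn.

We compute $\inf_uL$ and $\sup_xL$ instead. Comparing them gives all the saddle points at once, and complementary slackness is never needed. The only result we quote is linear programming duality, which [1] also uses and which is essentially the case $m=1$ of the theorem.

We also prove the representation theorem and the exact penalty theorems of [1] (its Theorems 2.1, 7.1 and 7.2). The first is a classical fact about vector lattices. The proof in Section 2 avoids the three inductions of [1], but it is the standard one and we claim no improvement on it.

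Two clauses of [1] need correction.

- Part 2) of Theorem 6.1 says that every block $\bar u_j$ of a saddle point is optimal for the $j$-th dual program. This is guaranteed only when $M_j$ contains a solution of $P$.
- The equality of optimal sets in Theorem 7.1 needs positive penalty vectors. Positivity is used in its proof but is missing from its statement.

The closest earlier work is [1], whose proofs of the saddle point and penalty theorems are the only ones we know. Of the companion paper [2] we have seen only the abstract. The test for a saddle point by $\inf_u$ and $\sup_x$ is standard [4, §36]. Writing $L$ as a maximum of ordinary Lagrangians occurs in [1, Lemma 6.2]. The dual constraints that emerge below are those of Balas [5]. Exact penalties go back to Eremin [6] and Zangwill [7], and Section 5 applies the classical estimate to one disjunct at a time. A different penalty for disjunctive programs with linear coupling constraints is studied in [8].

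## 2. σ-EXTENSIONS OF A SPACE OF FUNCTIONS

Let $\mathbf F_0$ be a linear space of real functions on a set, and write $f^+=\max\{f,0\}$. All maxima and minima in this section are over finite nonempty families. Starting from $F_0=H_0=\mathbf F_0$, let $F_{k+1}$ be the span of the maxima of members of $F_k$, and let $H_{k+1}$ be the span of $\{f^+\mid f\in H_k\}$.

Both sequences increase, the second because $f=f^+-(-f)^+$. Hence $\mathbf F=\bigcup F_k$ and $\mathbf H=\bigcup H_k$ are the smallest linear spaces that contain $\mathbf F_0$ and are closed under maxima and under $f\mapsto f^+$, respectively.

**Theorem 2.1.** *We have $\mathbf F=F_1=\mathbf H$. For each of the forms*

$$\max_jf_j-\max_ig_i,\qquad \min_i\max_{j\in J_i}f^i_j,\qquad \max_j\min_{i\in I_j}f^j_i,$$

*with generators in $\mathbf F_0$, the functions of that form are exactly the members of $\mathbf F$.*

**Proof** (classical; compare [9, Chapter 1] and [10, Theorem 3.10]): By the identity

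$$(p-q)^+=\max\{p,q\}-q, \tag{2.1}$$

a linear space is closed under maxima if and only if it is closed under $f\mapsto f^+$. Thus $\mathbf F=\mathbf H$.

Let $C$ be the set of maxima of members of $\mathbf F_0$. It is closed under maxima and nonnegative multiples. It is closed under sums, since $\max_jf_j+\max_ig_i=\max_{j,i}(f_j+g_i)$. So its span $F_1$ equals $C-C$, which by (2.1) is closed under $f\mapsto f^+$. Therefore $\mathbf H\subset C-C=F_1\subset\mathbf F$, and these four sets coincide.

Finally,

$$\max_jf_j-\max_ig_i=\min_i\max_j(f_j-g_i)=\max_j\min_i(f_j-g_i).$$

Conversely, all functions of the last two forms lie in $\mathbf F$, because $\min\{f,g\}=-\max\{-f,-g\}$. ∎

## 3. THE PARTIAL LINEAR PROGRAMS

Inequalities between vectors, strict ones included, and the operation $z^+$ are understood coordinatewise. We write opt and Arg for the optimal value and the optimal set. Each $M_j$ gives a pair of linear programs

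$$L_j:\ \max\{(c,x)\mid x\in M_j\},\qquad L_j^*:\ \min\{(b^j,u_j)\mid u_j\in M_j^*\},$$

where $M_j^*=\{u_j\ge0\mid A_j^Tu_j\ge c\}$. We use the duality theorem [11, Chapter 7] in the following form.

**(D)** *If $M_j\ne\emptyset$ and $(c,x)$ is bounded above on $M_j$, then $L_j$ and $L_j^*$ are solvable and $\operatorname{opt}L_j=\operatorname{opt}L_j^*$.*

When all $L_j$ are solvable, $\operatorname{opt}P=\max_j\operatorname{opt}L_j$, and the solutions of $P$ are exactly the best members of the families $\bar x_j\in\operatorname{Arg}L_j$, $j=1,\dots,m$.

## 4. SADDLE POINTS OF THE DISJUNCTIVE LAGRANGIAN

A pair $[\bar x,\bar u]\ge0$ is a *saddle point* of $L$ if $L(x,\bar u)\le L(\bar x,\bar u)\le L(\bar x,u)$ for all $x\ge0$, $u\ge0$. Equivalently,

$$\sup_{x\ge0}L(x,\bar u)\le\inf_{u\ge0}L(\bar x,u), \tag{4.1}$$

since the left side is always at least $L(\bar x,\bar u)$ and the right side is always at most $L(\bar x,\bar u)$.

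**Lemma 4.1.** *A pair $[\bar x,\bar u]\ge0$ is a saddle point of $L$ if and only if*

$$\bar x\in M,\qquad \bar u_j\in M_j^*\ \text{ and }\ (b^j,\bar u_j)\le(c,\bar x)\quad\text{for all }j. \tag{4.2}$$

*In that case $\bar x\in\operatorname{Arg}P$.*

**Proof:** For $x\ge0$,

$$\inf_{u\ge0}L(x,u)=\begin{cases}(c,x),&x\in M,\\-\infty,&\text{otherwise.}\end{cases} \tag{4.3}$$

Indeed, if $x\in M$, the minimum in (1.2) is nonpositive, and it vanishes at $u=0$. If $x\notin M$, take $u_j=t(A_jx-b^j)^+$ for every $j$ and let $t\to+\infty$.

Next, $L(x,u)=\max_j\,[(b^j,u_j)+(c-A_j^Tu_j,x)]$. Maximizing each bracket over $x\ge0$ gives, for $u\ge0$,

$$\sup_{x\ge0}L(x,u)=\begin{cases}\max_j(b^j,u_j),&u_j\in M_j^*\text{ for all }j,\\+\infty,&\text{otherwise.}\end{cases} \tag{4.4}$$

Substituting (4.3) and (4.4) into (4.1) gives exactly (4.2). Then, for every $x\in M$, the same formulas give $(c,x)\le L(x,\bar u)\le\max_j(b^j,\bar u_j)\le(c,\bar x)$. ∎

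**Theorem 4.1.** *Let $M_j\ne\emptyset$ for all $j$. Then $P$ is solvable if and only if $L$ has a saddle point. Moreover:*

1) *if $P$ is solvable, then so are all $L_j$ and $L_j^*$, and any $\bar x\in\operatorname{Arg}P$ forms a saddle point with any $\bar u_j\in\operatorname{Arg}L_j^*$, $j=1,\dots,m$;*

2) *if $[\bar x,\bar u]$ is a saddle point, then $\bar x\in\operatorname{Arg}P$, and $\bar u_j\in\operatorname{Arg}L_j^*$ for every $j$ with $\operatorname{opt}L_j=\operatorname{opt}P$.*

**Proof:** 1) The objective is bounded on each $M_j$ by $(c,\bar x)$. By (D), $L_j$ and $L_j^*$ are solvable and $(b^j,\bar u_j)=\operatorname{opt}L_j\le(c,\bar x)$. Thus (4.2) holds.

2) By Lemma 4.1, $\bar x\in\operatorname{Arg}P$. If $\operatorname{opt}L_j=\operatorname{opt}P$, then (4.2) and (D) show that $\bar u_j\in M_j^*$ and $(b^j,\bar u_j)\le\operatorname{opt}L_j^*$. ∎

For the pair in 1), formulas (4.3) and (4.4) also give the minimax theorem [1, Theorem 6.2]:

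$$\max_{x\ge0}\inf_{u\ge0}L=\min_{u\ge0}\sup_{x\ge0}L=L(\bar x,\bar u)=\operatorname{opt}P.$$

By (4.4), the second of these problems is Balas's dual [5]: minimize $w$ subject to $u_j\in M_j^*$ and $(b^j,u_j)\le w$ for all $j$.

**Remark.** The restriction on $j$ in 2), which is absent from [1], cannot be removed. Maximize $x\ge0$ subject to "$x\le1$ or $x\le2$". By (4.2), the saddle points are given by

$$\bar x=2,\qquad 1\le\bar u_1\le2,\qquad \bar u_2=1,$$

whereas $\operatorname{Arg}L_1^*=\{1\}$.

## 5. EXACT PENALTY FUNCTIONS

Linearity plays no part in the penalty estimate. Let $X$ be any set, $f:X\to\mathbf R$ and $G_j:X\to\mathbf R^{m_j}$ for $j=1,\dots,m$. Put $M=\{x\in X\mid G_j(x)\le0\text{ for some }j\}$, and compare the problems

$$\max_{x\in M}f(x), \tag{5.1}$$

$$\max_{x\in X}\Phi_R(x),\qquad \Phi_R(x)=f(x)-\min_j\,(R_j,G_j^+(x)). \tag{5.2}$$

**Lemma 5.1.** *Let $\bar x\in M$ and $\bar u_j\ge0$ satisfy*

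$$f(x)-(\bar u_j,G_j(x))\le f(\bar x)\qquad\text{for all }x\in X\text{ and all }j. \tag{5.3}$$

*If $R_j\ge\bar u_j$ for all $j$, then (5.1) and (5.2) both have the optimal value $f(\bar x)$. If $R_j>\bar u_j$ for all $j$, their optimal sets coincide as well.*

**Proof:** Given $x\in X$, choose $j$ attaining the minimum in (5.2). By (5.3) and $G_j\le G_j^+$,

$$\Phi_R(x)=f(x)-(R_j,G_j^+(x))\le f(\bar x)-(R_j-\bar u_j,G_j^+(x))\le f(\bar x).$$

On $M$ we have $\Phi_R=f$. So both values equal $f(\bar x)$, and every solution of (5.1) solves (5.2). If all $R_j>\bar u_j$ and $\Phi_R(x)=f(\bar x)$, the estimate forces $G_j^+(x)=0$. Then $x\in M$, and $x$ solves (5.1). ∎

**Theorem 5.1.** *Let $P$ be solvable, and let $M_j\ne\emptyset$ and $\bar u_j\in\operatorname{Arg}L_j^*$ for all $j$. If $R_j\ge\bar u_j$ for all $j$, then the problem*

$$\max_{x\ge0}\,\bigl[(c,x)-\min_j\,(R_j,(A_jx-b^j)^+)\bigr]$$

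*has the same optimal value as $P$. If $R_j>\bar u_j$ for all $j$, it also has the same optimal set.*

**Proof:** Take $\bar x\in\operatorname{Arg}P$. For $x\ge0$, dual feasibility and (D) give

$$(c,x)-(\bar u_j,A_jx-b^j)\le(b^j,\bar u_j)=\operatorname{opt}L_j\le(c,\bar x).$$

This is (5.3), so Lemma 5.1 applies. ∎

**Remark.** The hypothesis of [1, Theorem 7.1] is $R_j\ge R_0\bar u_j$ with a scalar $R_0>1$. It implies $R_j\ge\bar u_j$, and together with $R_j>0$ it implies $R_j>\bar u_j$. Without positivity the optimal sets may differ. Take $c=0$, the single constraint $x\le1$, and $R_1=\bar u_1=0$. The two optimal sets are then $[0,1]$ and $[0,+\infty)$.

**Theorem 5.2.** *Suppose that each ordinary Lagrangian $f(x)-(u_j,G_j(x))$ has a saddle point $[\bar x_j,\bar u_j]$ on $X\times\mathbf R^{m_j}_+$. If $R_j>\bar u_j$ for all $j$, then (5.1) and (5.2) have the same optimal value and the same optimal set.*

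**Proof:** The saddle inequalities give, for all $x\in X$,

$$f(x)-(\bar u_j,G_j(x))\le\inf_{u_j\ge0}\,[f(\bar x_j)-(u_j,G_j(\bar x_j))].$$

The infimum is thus finite, so $G_j(\bar x_j)\le0$ and the infimum equals $f(\bar x_j)$. Hence (5.3) holds when $\bar x$ is the best of the points $\bar x_j$, and Lemma 5.1 applies. ∎

For $X=\mathbf R^n_+$ this contains [1, Theorem 7.2], which assumes $R_j>R_0\bar u_j$ with $R_0>1$.
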